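# Time-Smoothness Makes Overfitting Benign in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory holds that a diffusion model cannot overfit and generalize at once, and that smoothness of the score in time helps by preventing overfitting. We show that for networks of unlimited width, time-smoothness leaves overfitting in place and makes it benign. We study the exact minimizer of the usual denoising loss over scores that are shared across noise levels. For every dataset, its training loss is within a logarithmic term of the memorizing score's, while its test loss is at most a logarithmic term above the error of the optimally smoothed model. For networks with local receptive fields, the training loss becomes a vanishing fraction of the Bayes loss and the excess test loss per coordinate tends to zero, at sample sizes independent of the dimension. Finally, we find a sharp transition in generation when only the small noise levels are shared. Under the training weight $t^a$, the sampler copies a training point with limiting probability $0$, $1-1/e$ or $1$ according as $a>0$, $a=0$ or $a<0$. In the first case the overfitted model samples from the true distribution.

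## 1 Introduction

Diffusion models generate data by reversing a noising process, using a score function fitted by least-squares denoising (Ho et al., 2020; Song et al., 2021). The unrestricted minimizer of the training loss is the score of the noised training set, and it generates only training points. Any account of generalization must therefore say how a trained model differs from this minimizer.

In regression, a model need not stay away from the training labels in order to generalize. Its training loss can fall far below the Bayes loss while its excess test loss tends to zero. This is *benign overfitting* (Belkin et al., 2019; Bartlett et al., 2020).

Farghly et al. (2026) argue that diffusion models admit no such behavior. They prove that the empirical and population score matching losses cannot both be below an absolute constant unless the sample is exponentially large. They show that overfitting is harmful in linear models. They also identify time-smoothness of the score as a regularizer that prevents overfitting, by analyzing a linear score that does not depend on time. Later studies of kernel and random feature models likewise find overfitting harmful (Latourelle-Vigeant et al., 2026; Urfin et al., 2026).

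These results leave the central question open. With smallest noise level $\epsilon$, the Bayes denoising loss has order $d\log(1/\epsilon)$, so a model can remove nearly all of it on the training set without reaching an absolute constant. *Can minimizing the standard training loss produce a model that overfits in this way and still generalizes?*

We show that it can, and that time-smoothness is enough. We keep the time-independent model of Farghly et al. and drop the restriction to linear functions. Our contributions are as follows.

- In Section 3, we prove that the time-independent minimizer fits the training set almost as well as the memorizing score, and fresh data almost as well as the best kernel density estimate. Both gaps are $O(\log(dT/\epsilon))$, for every dataset.
- In Section 4, we deduce benign overfitting for networks with local receptive fields, with a sample size independent of $d$. Giving the network a time input makes its test loss diverge.
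- In Section 5, we show that an overfitted model can sample from the data distribution. This holds under the variance weighting and fails under the ELBO weighting, where the copying probability tends to $1-1/e$.

**Notations.** We write $g_t$ for the density of $\mathrm N(0,2t\mathrm I)$, $\mu_t=\mu*g_t$, and $\xi$ for a standard Gaussian vector. Measures are identified with their densities. The differential entropy is $\mathcal H(\mu)$, the Fisher information is $\mathscr J(\mu)=\int\|\nabla\log\mu\|^2d\mu$, and $\mathscr J(\mu\|q)=\int\|\nabla\log(\mu/q)\|^2d\mu$.

## 2 Background

**Noising process.** We use $X_t=X_0+\sqrt2B_t$ with $X_0\sim\nu$, where $\nu$ is a distribution on $\mathbb R^d$ with finite second moment. Throughout, $d\ge6$. The dataset is $S=(Z_1,\dots,Z_n)\sim\nu^{\otimes n}$, with empirical measure $\hat\nu$. Set $p_t=\nu*g_t$ and $\hat p_t=\hat\nu*g_t$. The true score is $s^\star(t,\cdot)=\nabla\log p_t$. A score $s$ defines the sampler
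$$dY_\tau=2s(T-\tau,Y_\tau)\,d\tau+\sqrt2\,dB_\tau,\qquad Y_0\sim g_T. \tag{1}$$

**Score matching.** The explicit and denoising score matching losses are
$$\mathscr L_{\rm ESM}(s,t)=\mathbb E\|s(t,X_t)-\nabla\log p_t(X_t)\|^2,\qquad \mathscr L_{\rm DSM}(s,t)=\mathbb E\|s(t,X_t)-\nabla\log g_t(X_t-X_0)\|^2 .$$
Their training versions $\widehat{\mathscr L}_{\rm ESM}$ and $\widehat{\mathscr L}_{\rm DSM}$ have $\hat\nu$ in place of $\nu$. By Vincent (2011),
$$\mathscr L_{\rm DSM}(s,t)=\mathscr L_{\rm ESM}(s,t)+\frac d{2t}-\mathscr J(p_t), \tag{2}$$
and similarly on the training set. We evaluate all four losses with the ELBO weighting, writing $\mathscr L(s;\delta)=\int_\delta^T\mathscr L(s,t)\,dt$. The *Bayes loss* is $\mathscr L_{\rm DSM}(s^\star;\delta)$. It is also the expected training loss of the true score.

**Time-smooth models.** Let $\mathcal S_h$ be the class of measurable scores such that $s(t,\cdot)$ is the same function for all $t\le h$. Thus $\mathcal S_0$ is unrestricted, and $\mathcal S_T$ consists of the time-independent scores. For $0\le\epsilon<h\le T$ and $a\in(-1,1]$, we train by solving
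$$\min_{s\in\mathcal S_h}\ \int_\epsilon^T\widehat{\mathscr L}_{\rm DSM}(s,t)\,t^a\,dt. \tag{3}$$
The ELBO weighting is $a=0$ and the variance weighting is $a=1$. Let $w$ be the probability density on $(\epsilon,h]$ proportional to $t^a$.

**Lemma 2.1.** *If $\epsilon>0$ or $a>0$, the almost everywhere unique minimizer of (3) is*
$$\hat s(t,\cdot)=\begin{cases}\nabla\log\hat q,&t\le h,\\ \nabla\log\hat p_t,&t>h,\end{cases}\qquad\text{where}\quad\hat q=\int_\epsilon^h\hat p_t\,w(t)\,dt. \tag{4}$$

This closed form is known (Zhou et al., 2026). If $\epsilon=0$ and $a\le0$, we define $\hat s$ by (4), which is the pointwise limit of the minimizers as $\epsilon\downarrow0$.

**Remark 2.1.** No implicit bias of the optimizer is involved. Let $\epsilon>0$, and take any sequence of networks in $\mathcal S_h$ whose objective tends to the minimum and which obey a common bound $\|s(t,x)\|\le C(1+\|x\|)$. The excess objective is a squared $L^2$ distance to $\hat s$. By dominated convergence, the train and test losses of these networks tend to those of $\hat s$.

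## 3 Overfitting at a logarithmic cost

This section makes no assumption on the sample size or on the regularity of the data. All proofs are in Appendix B.

### 3.1 Warm-up: One identity for the train and test losses

Away from the training points, define the potential $V=\Delta\hat q/\hat q$.

**Lemma 3.1.** *For every distribution $\mu$ with finite second moment and every $0<\delta<h$,*
$$\int_\delta^h\mathscr J(\mu_t\|\hat q)\,dt=\mathrm{KL}(\mu_\delta\|\hat q)-\mathrm{KL}(\mu_h\|\hat q)+\int_\delta^h\!\!\int V\,d\mu_t\,dt. \tag{5}$$

The left side is the ESM loss of $\hat s$ over $[\delta,h]$: the training loss if $\mu=\hat\nu$, and the test loss if $\mu=\nu$. Apart from the potential, both are therefore controlled by likelihoods under the single density $\hat q$. This density is a mixture of kernel density estimates at all bandwidths. Training points can use its narrow components, and fresh points can use its wide ones.

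### 3.2 An oracle inequality under time-integration

The main step is to bound the last term of (5) by an absolute constant. Write $M_\mu^2=\iint\|z-z'\|^2\,d\mu(z)\,d\hat\nu(z')$.

**Theorem 3.1.** *Let $h=T$, $a\in[0,1]$ and $0<\epsilon\le T/2$. For every dataset such that $T\ge\max(M_\nu^2,M_{\hat\nu}^2)$, the time-independent minimizer satisfies both*
$$\widehat{\mathscr L}_{\rm ESM}(\hat s;\epsilon)\le2\log\frac T\epsilon+\log d+4 \tag{6}$$
*and*
$$\mathscr L_{\rm ESM}(\hat s;\epsilon)\le\inf_{\epsilon\le t\le T/2}\Big\{\mathrm{KL}(p_\epsilon\|\hat p_t)+2\log\frac Tt\Big\}+\log d+4. \tag{7}$$

The condition on $T$ asks that the largest noise level cover the typical distance between samples.

By (6), time-independence does not prevent overfitting: on a loss whose natural scale is $d$, the model is only logarithmically worse than the memorizing score. It follows that no roughness penalty in time can prevent overfitting either. If any nonnegative penalty that vanishes on $\mathcal S_T$ is added to the unrestricted ELBO objective, the minimizer still satisfies (6).

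By (7), this overfitting costs almost nothing. The density $\hat p_t$ is the output of the exact memorizing sampler stopped at noise level $t$. The infimum selects the best stopping level using knowledge of $\nu$, and $\hat s$ matches it without tuning.

**Remark 3.1 (Comparison with ridge).** For linear scores, Farghly et al. (2026, Remark 5.1) show that time-independence acts as a ridge penalty whose strength is fixed by the weighting. A nonlinear score can use a different amount of smoothing at each input. This is why (6) and (7) can hold together.

## 4 Fine-grained analysis on local networks

Theorem 3.1 shows that overfitting is benign whenever optimal smoothing succeeds. For an unrestricted score, smoothing itself needs a sample exponential in $d$. We remove this dependence using locality, a standard idealization of convolutional score networks (Kamb and Ganguli, 2025).

**Setup.** Partition the coordinates into blocks $I_1,\dots,I_m$. Give each block a receptive field $R_j\supseteq I_j$ of size $k\ge6$, and suppose that each coordinate lies in at most $\Lambda$ receptive fields. Then $m\le\Lambda d/k$. From now on, $\mathcal S_h$ contains only scores for which $s(t,x)_{I_j}$ depends on $x$ through $x_{R_j}$. This dependence is arbitrary, as in a network of unlimited width. The *unrestricted architecture* is the case $m=\Lambda=1$, $k=d$.

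The approximation error of the architecture is
$$\mathcal A(\delta)=\min_{s\in\mathcal S_0}\mathscr L_{\rm ESM}(s;\delta).$$
This benchmark knows $\nu$ and may depend on time. A superscript $j$ denotes the $k$-dimensional problem with distribution $\nu^j=\mathrm{law}((Z_1)_{R_j})$ and data $((Z_i)_{R_j})_{i\le n}$. In particular, $\hat s^j$ is the estimator (4) for that problem.

**Lemma 4.1.** *If $\epsilon>0$ or $a>0$, the minimizer of (3) is $\hat s(t,x)_{I_j}=\hat s^j(t,x_{R_j})_{I_j}$. For $\delta\ge\epsilon$,*
$$\mathscr L_{\rm ESM}(\hat s;\delta)\le\mathcal A(\delta)+\sum_j\mathscr L^j_{\rm ESM}(\hat s^j;\delta),$$
$$\widehat{\mathscr L}_{\rm DSM}(\hat s;\delta)\le\min_{s\in\mathcal S_0}\widehat{\mathscr L}_{\rm DSM}(s;\delta)+\sum_j\widehat{\mathscr L}^j_{\rm ESM}(\hat s^j;\delta).$$
*The minimum in the last line is at most $m\log n$.*

**Assumption 4.1.** $\nu$ has a density on $\mathbb R^d$ supported in $[0,1]^d$, and $\mathscr J(\nu)\le Jd$ for some $J\ge1$.

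Under this assumption, (2) gives $\mathscr L_{\rm DSM}(s^\star,t)\ge d/(2t)-Jd$. Integrating up to $t=1/(2J)$ shows that, for $T\ge1$,
$$\mathscr L_{\rm DSM}(s^\star;\delta)\ge\frac d2\log\frac1{2eJ\delta}. \tag{8}$$

**Theorem 4.1.** *Under Assumption 4.1, let $h=T=k$, $a\in[0,1]$, $0<\epsilon\le1$ and $n\ge4^{k+2}$. Then, almost surely,*
$$\frac1d\Big(\widehat{\mathscr L}_{\rm DSM}(\hat s;\epsilon)-\min_{s\in\mathcal S_0}\widehat{\mathscr L}_{\rm DSM}(s;\epsilon)\Big)\le\frac\Lambda k\Big(2\log\frac1\epsilon+3\log k+4\Big). \tag{9}$$
*Moreover,*
$$\frac1d\Big(\mathbb E\,\mathscr L_{\rm ESM}(\hat s;\epsilon)-\mathcal A(\epsilon)\Big)\le\Lambda\Big(8J\,n^{-2/(k+2)}+\frac{3\log k}k+\frac{4\log n}{k^2}\Big). \tag{10}$$

Neither right side involves $d$. Combining them with (8) and Lemma 4.1 gives the following.

**Corollary 4.1 (Benign overfitting).** *In Theorem 4.1, let $n\to\infty$ with $\Lambda$ and $J$ bounded, $k\asymp(\log n)^{3/4}$ and $\epsilon=e^{-\sqrt{\log n}}$. Then, uniformly over all dimensions $d\ge k$, the left side of (9) tends to zero, and*
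$$\frac{\widehat{\mathscr L}_{\rm DSM}(\hat s;\epsilon)}{\mathscr L_{\rm DSM}(s^\star;\epsilon)}\to0,\qquad\frac{\mathbb E\,\mathscr L_{\rm ESM}(\hat s;\epsilon)-\mathcal A(\epsilon)}d\to0 .$$

For $a=0$, the loss that becomes a vanishing fraction of the Bayes loss is the training objective itself. The regime $d\gg n$ is included.

**Remark 4.1.** Using the score of the product of the block marginals, fact (A2) of Appendix A gives $\mathcal A(\epsilon)\le\mathrm{KL}(\nu\|\bigotimes_j\nu_{I_j})$. Suppose that $\nu$ is a segment of a stationary sequence with finite entropy rate, and that the blocks are intervals of growing length. Then this bound is $o(d)$, so the test loss per coordinate itself tends to zero.

Locality alone does not produce this behavior.

**Proposition 4.1.** *Under Assumption 4.1, let $R_j=I_j$ for all $j$, and let $0<\epsilon\le1\le T$. The training minimizer $\hat s_0$ over the time-dependent class $\mathcal S_0$ satisfies*
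$$\frac1d\big(\mathscr L_{\rm ESM}(\hat s_0;\epsilon)-\mathcal A(\epsilon)\big)\ge\frac{n^{-2/k}}{4J\epsilon}-\frac12\log\frac1\epsilon-1 .$$

In the regime of Corollary 4.1 this lower bound diverges. The models $\hat s$ and $\hat s_0$ then have the same training loss per coordinate up to $o(1)$, but their excess test losses tend to $0$ and $\infty$ respectively.

**Comparison with regression.** The density $\hat q$ is a kernel estimate with kernel $\int g_t\,w(t)\,dt$. For $\epsilon=0$, this kernel has a pole of order $k-2-2a$ at the origin. Singular kernels are a classical way to design benign interpolators in regression (Devroye et al., 1998; Belkin et al., 2019). Here the singular kernel arises on its own, from sharing one function across noise levels.

## 5 Preventing memorization in overfitted models

A small loss per coordinate does not guarantee that the sampler is accurate in total variation. We now obtain such a guarantee by sharing only the small noise levels. Throughout this section,
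$$\epsilon=0,\qquad h=n^{-1/(k+3)},\qquad T\ge1/h. \tag{11}$$
Neither training nor sampling is stopped early.

For $t\le h$, the score $\hat s$ is singular on the set $\mathcal Z=\{x:x_{R_j}=(Z_i)_{R_j}\text{ for some }i,j\}$. At any positive distance from $\mathcal Z$ it is smooth with linear growth. Hence the solution of (1) either reaches time $T$ outside $\mathcal Z$, or comes arbitrarily close to $\mathcal Z$ during $[T-h,T]$. In the second case we say that the sampler *copies*, and record its output as $\dagger$. Let $Q$ be the law of the output on $\mathbb R^d\cup\{\dagger\}$.

### 5.1 Generation under weightings that vanish at zero

**Theorem 5.1.** *Under Assumption 4.1 and (11), let $a\in(0,1]$ and $n\ge n_0(k,J)$. Almost surely, for all $0<\delta\le1/n$,*
$$\widehat{\mathscr L}_{\rm DSM}(\hat s;\delta)\le\frac{9\Lambda}k\,\mathscr L_{\rm DSM}(s^\star;\delta). \tag{12}$$
*Nevertheless, both $\mathbb E\,\mathscr L_{\rm ESM}(\hat s;0)$ and $\mathbb E\,\mathrm{KL}(\nu\|Q)$ are at most*
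$$\mathcal A(0)+C_k\,\Lambda J\,d\,n^{-a/(4k+12)}\log n, \tag{13}$$
*where $C_k$ depends only on $k$.*

For fixed $k$, the second term of (13) tends to zero at a sample size polynomial in $d$. The first term vanishes for the unrestricted architecture. It also vanishes if the coordinates form independent groups and each group meeting $I_j$ lies in $R_j$. In these cases the sampler converges to $\nu$ and its copying probability tends to zero, although its training loss is at most a fraction $9\Lambda/k$ of the Bayes loss.

**Remark 5.1 (Relation to the impossibility results).** Theorem 3.1 of Farghly et al. (2026), applied with the ELBO weighting, concerns training losses below $1/32$, so it does not conflict with ours. Their Lemma 3.1 bounds the sum of the train and test losses below by $\frac12\mathbb E\mathscr J(\hat p_t\|p_t)$. That lemma is proved for a fixed score, and it does not extend to trained scores.

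To see this, take the unrestricted architecture with $d>8$, fix $n$, and let $\delta\to0$. By (13) and inequality (22) below, the expected sum of the two ESM losses of $\hat s$ over $[\delta,T]$ is at most $2\log(1/\delta)+O(1)$. By (8) and Lemma 4.1, the integrated lower bound is at least $\frac d4\log(1/\delta)-O(1)$.

### 5.2 The ELBO weighting is critical

The condition $a>0$ in Theorem 5.1 is sharp.

**Theorem 5.2.** *Fix $\nu$ satisfying Assumption 4.1 and $a\in(-1,1]$. Use the unrestricted architecture with (11). As $n\to\infty$,*
$$\mathbb E\,\big\|Q-(1-\theta_a)\nu-\theta_a\delta_\dagger\big\|_{\rm TV}\to0,\qquad\theta_a=\begin{cases}0,&a>0,\\1-1/e,&a=0,\\1,&a<0.\end{cases}$$

Without time-smoothness, the weighting has no effect on the minimizer. With it, the weighting decides whether the model memorizes, and the limit depends on neither the dimension nor the distribution.

The constant comes from the potential in (5). During the last $h$ units of time, the sampler is a Doob transform of Brownian motion, and $V$ acts as its rate of absorption at the training points. For $a=0$ we have $V=\hat p_h/(h\hat q)\approx1/h$, which gives survival probability $1/e$.

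## 6 Related works & Conclusion

**Overfitting in diffusion models.** The closest work is Farghly et al. (2026), from which we take both the question and the time-independent model. Latourelle-Vigeant et al. (2026) derive the risk trajectories of kernel scores in high dimension. Urfin et al. (2026) find that overfitting is benign with one noise draw per sample and increasingly harmful with more. Our objective averages over all noise draws.

**Models without noise conditioning.** Sun et al. (2025) observe that the time input can often be removed. Kadkhodaie et al. (2026) justify this for data of low intrinsic dimension, assuming an accurately learned denoiser. Sahraee-Ardakan et al. (2026) study the singularities of the time-averaged density. Zhou et al. (2026) derive (4) for discrete noise levels and propose removing the time input to reduce memorization, supported by an analysis of the score weights and by experiments. Time-homogeneous samplers based on Doob transforms appear in Ye et al. (2022) and Christensen et al. (2025). To our knowledge, the test loss bounds for the empirical minimizer, the resulting benign overfitting, and Theorem 5.2 are new.

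**Locality and proof ideas.** The closed form of time-dependent local minimizers is due to Kamb and Ganguli (2025), and their generalization transition is studied by Hunt et al. (2026). Gottwald et al. (2025) use locality to avoid the curse of dimensionality. Identity (5) is the usual entropy dissipation formula with a residual term. That a mixture competes with each of its components in log-loss is classical (Barron et al., 1998), and Theis et al. (2016) discuss its consequences for generative models.

**Conclusion.** Benign overfitting occurs in diffusion models, for exact minimizers of the standard loss, once the score is shared across noise levels. Our results have three limits. They concern minimizers and do not bound training time. Vanishing test error requires a sample exponential in the receptive field size, and the overfitting then takes place at small noise levels. Finally, we have not optimized the rates.

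## A Additional Technical Background

We use the following standard facts about distributions on $\mathbb R^k$ with finite second moment.

**(A1)** (Stam, 1959; Barron, 1986.) For $t>0$, $\frac d{dt}\mathcal H(\mu_t)=\mathscr J(\mu_t)$. If $\mathscr J(\mu)<\infty$, then
$$\mathscr J(\mu_t)\le\mathscr J(\mu),\qquad0\le\mathcal H(\mu_t)-\mathcal H(\mu)\le t\mathscr J(\mu),\qquad\mathcal H(\mu)\ge\frac k2\log\frac{2\pi ek}{\mathscr J(\mu)}.$$

**(A2)** (See Lyu, 2009.) If $\mu$ and $\mu'$ are supported in $[0,1]^k$ and $\delta>0$, then
$$\int_\delta^T\mathscr J(\mu_t\|\mu'_t)\,dt=\mathrm{KL}(\mu_\delta\|\mu'_\delta)-\mathrm{KL}(\mu_T\|\mu'_T).$$
By joint convexity, the last divergence is at most $k/(4T)$.

**(A3)** If $X\sim\mu$ and $\mathscr J(\mu)<\infty$, the score of the marginal $X_R$ is $\mathbb E[\nabla_R\log\mu(X)\mid X_R]$. In particular, Assumption 4.1 implies $\sum_j\mathscr J(\nu^j)\le\Lambda Jd$.

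**(A4)** We have $0\le\mathcal H(\hat p_t)-\mathcal H(g_t)\le\log n$. Indeed, this difference is the mutual information between a uniform sample index and the corresponding noised sample.

## B Omitted Proofs

### B.1 The time-averaged density

**Proof of Lemma 2.1.** Draw $t$ with density proportional to $t^a$ on $(\epsilon,T]$, draw $Z\sim\hat\nu$, and set $X=Z+\sqrt{2t}\,\xi$. Up to a constant factor, (3) is the mean squared error for predicting $\nabla\log g_t(X-Z)$ from $(X,\max(t,h))$. The target is square integrable if $\epsilon>0$ or $a>0$, so the minimizer is its conditional expectation. This equals $\nabla\hat p_t/\hat p_t$ for $t>h$, and $\int w\nabla\hat p_t\,dt\big/\int w\hat p_t\,dt$ for $t\le h$. ∎

In the rest of B.1 and in B.2, we consider the unrestricted architecture in dimension $k\ge6$. Set $\beta=k/2-a-2\ge0$, $u=\log\hat q$ and $r(x)=\mathrm{dist}(x,S)$. For $\rho>0$ define
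$$F_\gamma(\rho)=\int_1^{h/\epsilon}v^\gamma e^{-(v-1)\rho}\,dv,$$
with $h/0=\infty$. Let $\pi_\rho$ be the law on $[1,h/\epsilon)$ with density proportional to $v^\beta e^{-\rho v}$.

Under $\pi_\rho$, the variable $y=\rho(v-1)$ has density proportional to $(\rho+y)^\beta e^{-y}$ on an interval starting at $0$. The ratio of this density to $y^\beta e^{-y}$ is nonincreasing. Therefore
$$\rho(v-1)\text{ is stochastically dominated by }\mathrm{Gamma}(\beta+1). \tag{14}$$

**Lemma B.1.** *The density $\hat q$ is positive and smooth outside $S$, where*
$$\Delta\hat q=w(h)\hat p_h-w(\epsilon)\hat p_\epsilon-\int_\epsilon^hw'(t)\hat p_t\,dt. \tag{15}$$
*The middle term is absent if $\epsilon=0$. For a constant $C$ independent of $x$,*
$$-C(1+\|x\|^2)\le u\le C-k\log r,\qquad\|\nabla u\|^2+|V|\le C(r^{-2}+1+\|x\|^2).$$

*Proof.* As $t\to0$, $\hat p_t$ and its derivatives vanish faster than any power of $t$, locally uniformly outside $S$. This gives smoothness. Equation (15) follows from $\Delta\hat p_t=\partial_t\hat p_t$ and integration by parts in $t$.

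Write $\hat q=\hat\nu*K$ with $K=\int g_tw\,dt$. The bounds on $u$ follow from $ce^{-C\|y\|^2}\le K(y)\le\sup_tg_t(y)\le C\|y\|^{-k}$.

Put $\rho=\|y\|^2/(4h)$ and $v=h/t$. In the variable $v$, the probability measure $g_t(y)w(t)\,dt/K(y)$ is $\pi_\rho$. Also
$$\frac{\|\nabla g_t\|}{g_t}=\frac{2\rho v}{\|y\|},\qquad\frac{|\Delta g_t|}{g_t}\le\frac{2k\rho v+4\rho^2v^2}{\|y\|^2}.$$
By (14), both $\|\nabla K/K\|^2$ and $|\Delta K/K|$ are at most $C(1+\rho^2)/\|y\|^2$. The corresponding ratios for $\hat q$ are bounded by their maxima over $y=x-Z_i$. ∎

**Lemma B.2.** *If $a\in[0,1]$, $t>0$ and $\epsilon\le t\le h/2$, then $\hat q\ge\frac1{2k}(t/h)^2\hat p_t$.*

*Proof.* For $t'\in[t,(1+2/k)t]\subseteq[\epsilon,h]$, we have $\hat p_{t'}\ge(t/t')^{k/2}\hat p_t\ge\hat p_t/e$ and $w(t')\ge t^a/h^{a+1}$. Integrating over this interval gives $\hat q\ge\frac2{ek}(t/h)^{a+1}\hat p_t$. ∎

The next lemma is the key estimate. Define
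$$\hat\rho(x)=-\log\Big(\frac1n\sum_ie^{-\|x-Z_i\|^2/(4h)}\Big).$$
Jensen's inequality and keeping only the largest term give, respectively,
$$\hat\rho(x)\le\frac1{4hn}\sum_i\|x-Z_i\|^2,\qquad\hat\rho(x)\le\log n+\frac{r(x)^2}{4h}. \tag{16}$$

**Lemma B.3.** *Let $a\in[0,1]$, and put $P(\mu)=\int_\epsilon^h\int V_+\,d\mu_t\,dt$.*

1. *If $h\ge M_\mu^2$, then $P(\mu)\le3$.*
2. *For every $h$, $P(\hat\nu)\le2+\log n$.*
3. *If $\epsilon=0$, then $hV\le\hat\rho$.*

*Proof.* **Step 1: a pointwise bound.** For $v\ge1$, convexity of $z\mapsto z^v$ gives $\hat p_{h/v}\ge v^{k/2}e^{-(v-1)\hat\rho}\hat p_h$. Hence
$$\hat q=hw(h)\int_1^{h/\epsilon}v^{-a-2}\hat p_{h/v}\,dv\ge hw(h)\,\hat p_h\,F_\beta(\hat\rho).$$
Since $w'\ge0$, (15) gives $\Delta\hat q\le w(h)\hat p_h$. Thus
$$hV\le\Phi(\hat\rho),\qquad\Phi:=1/F_\beta .$$
If $\epsilon=0$, then $F_\beta(\rho)\ge F_0(\rho)=1/\rho$. This proves item 3.

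**Step 2: $\Phi$ is nondecreasing and 1-Lipschitz.** Differentiation gives $\Phi'(\rho)=\Phi(\rho)\,\mathbb E_{\pi_\rho}[v-1]\ge0$. Under $\pi_\rho$, the density of $v-1$ is log-concave and equals $\Phi(\rho)$ at $0$. Its hazard rate is therefore nondecreasing and at least $\Phi(\rho)$. So its mean is at most $1/\Phi(\rho)$, and $\Phi'\le1$.

**Step 3: a single point.** With $\rho=\|x\|^2/(4h)$, the substitution $t=h/v$ gives $h^{-1}\int_\epsilon^hg_t(x)\,dt=g_h(x)F_{\beta+a}(\rho)$. By (14),
$$\frac{F_{\beta+a}(\rho)}{F_\beta(\rho)}=\mathbb E_{\pi_\rho}[v^a]\le\mathbb E_{\pi_\rho}[v]\le1+\frac{\beta+1}\rho .$$
Under $g_h$ we have $\rho=\|\xi\|^2/2$ in law, so $\mathbb E[1/\rho]=2/(k-2)$. Since $\beta+1\le(k-2)/2$,
$$\frac1h\int_\epsilon^h\mathbb E\,\Phi\Big(\frac{t\|\xi\|^2}{2h}\Big)dt=\int g_h\,\frac{F_{\beta+a}}{F_\beta}\,dx\le2. \tag{17}$$

**Step 4: conclusion.** Let $X=Z+\sqrt{2t}\,\xi$ with $Z\sim\mu$ and $t\le h$. Put $D^2=n^{-1}\sum_i\|Z-Z_i\|^2$ and $\bar Z=n^{-1}\sum_iZ_i$, so that $\|Z-\bar Z\|\le D$. The first bound in (16) reads
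$$\hat\rho(X)\le\frac{t\|\xi\|^2}{2h}+\frac{D^2}{4h}+\frac{\sqrt{2t}}{2h}\langle Z-\bar Z,\xi\rangle .$$
Using Steps 1 and 2, (17), and $\mathbb E(\xi_1)_+=1/\sqrt{2\pi}$, we obtain
$$P(\mu)\le2+\frac{M_\mu^2}{4h}+\frac{M_\mu}{2\sqrt{\pi h}}.$$
This proves item 1. If $\mu=\hat\nu$, the second bound in (16) gives $\hat\rho(X)\le t\|\xi\|^2/(2h)+\log n$, and item 2 follows in the same way. ∎

### B.2 Omitted proofs of Section 3

**Proof of Lemma 3.1.** Outside $S$ we have $V=\Delta u+\|\nabla u\|^2$. By Lemma B.1, the functions $u$, $\|\nabla u\|^2$ and $\Delta u$ are locally integrable and grow at most quadratically. Boundary terms on spheres of radius $\eta$ around the training points are $O(\eta^{k-2})$, so we may integrate by parts against $\mu_t$. This gives
$$\mathscr J(\mu_t\|\hat q)=\mathscr J(\mu_t)+\int\big(2\Delta u+\|\nabla u\|^2\big)d\mu_t=\mathscr J(\mu_t)+\int\Delta u\,d\mu_t+\int V\,d\mu_t .$$
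By (A1) and the heat equation,
$$\frac d{dt}\mathrm{KL}(\mu_t\|\hat q)=-\mathscr J(\mu_t)-\int\Delta u\,d\mu_t .$$
Add the two equations and integrate over $[\delta,h]$. ∎

**Proof of Theorem 3.1.** Let $\mu\in\{\nu,\hat\nu\}$. Lemma 3.1 and Lemma B.3(1) give
$$\int_\epsilon^T\mathscr J(\mu_t\|\hat q)\,dt\le\mathrm{KL}(\mu_\epsilon\|\hat q)+3.$$
By Lemma B.2, for every $t\in[\epsilon,T/2]$,
$$\mathrm{KL}(\mu_\epsilon\|\hat q)\le\mathrm{KL}(\mu_\epsilon\|\hat p_t)+2\log(T/t)+\log(2d).$$
Taking $\mu=\nu$ proves (7). Taking $\mu=\hat\nu$ and $t=\epsilon$ proves (6). ∎

### B.3 Omitted proofs of Section 4

**Proof of Lemma 4.1.** The objective is a sum over blocks. The term for $I_j$ is the restriction of the $j$-th patch objective to the output coordinates $I_j$. Since conditional expectations are computed coordinatewise, Lemma 2.1 gives the formula for $\hat s$.

By (A3), $\nabla_{I_j}\log p_t^j$ is the $L^2(p_t)$ projection of $\nabla_{I_j}\log p_t$ onto functions of $x_{R_j}$. So every $s\in\mathcal S_0$ satisfies
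$$\mathscr L_{\rm ESM}(s;\delta)=\mathcal A(\delta)+\sum_j\int_\delta^T\big\|s(t,\cdot)_{I_j}-\nabla_{I_j}\log p^j_t\big\|^2_{L^2(p_t^j)}dt. \tag{18}$$
For $s=\hat s$, adding the output coordinates $R_j\setminus I_j$ to each summand gives the first inequality. The second follows from the same argument for $\hat\nu$, together with (2).

Finally, use the score with blocks $\nabla_{I_j}\log\hat p_t^j$. By (2), its training DSM loss on block $j$ is at most $\int_\delta^T\big(\frac k{2t}-\mathscr J(\hat p^j_t)\big)dt$. By (A1), the integrand is $-\frac d{dt}\big(\mathcal H(\hat p_t^j)-\mathcal H(g_t)\big)$. By (A4), the integral is at most $\log n$. ∎

**Lemma B.4.** *Let $\nu$ be supported in $[0,1]^k$ with $\mathscr J(\nu)<\infty$. For $0<t\le1$,*
$$\mathrm{KL}(\nu\|p_t)\le\frac t2\mathscr J(\nu),\qquad\mathbb E\,\mathrm{KL}(\nu\|\hat p_t)\le\frac t2\mathscr J(\nu)+\frac{2k}{nt}\Big(\frac9t\Big)^{k/2},\qquad\mathbb E\,\mathrm{KL}(p_t\|\hat p_t)\le\frac{C_k}{n\,t^{k/2+1}}.$$

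*Proof.* Jensen's inequality gives $\log p_t\ge g_{t/2}*\log p_{t/2}$. Integrating against $\nu$ yields $\mathrm{KL}(\nu\|p_t)\le\mathcal H(p_{t/2})-\mathcal H(\nu)$, and (A1) gives the first bound.

Fix $x$ and let $U=\hat p_t(x)/p_t(x)$, so that $\mathbb EU=1$. Let $D(x)$ and $G(x)$ be the maxima of $\|x-z\|$ and of $g_t(x-z)$ over $z\in[0,1]^k$. Then
$$U\ge e^{-D^2/(4t)},\qquad\mathrm{Var}\,U\le\frac{G}{np_t}.$$
If $U\ge1/2$, then $U-1-\log U\le(U-1)^2$. If $U<1/2$, then $U-1-\log U\le D^2/(4t)\le(D^2/t)(U-1)^2$. Taking expectations,
$$\mathbb E\log\frac{p_t(x)}{\hat p_t(x)}\le\Big(1+\frac{D(x)^2}t\Big)\frac{G(x)}{np_t(x)}. \tag{19}$$
Integrating (19) against $p_t$ gives the third bound, because $G(x)\le(4\pi t)^{-k/2}\exp(-\mathrm{dist}(x,[0,1]^k)^2/4)$.

For the second bound, split $[0,1]^k$ into at most $(4/t)^{k/2}$ cubes of side at most $\sqrt t$. If $x$ lies in such a cube $E$, then $D(x)^2\le k$ and $p_t(x)\ge e^{-k/4}G(x)\nu(E)$. Therefore
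$$\int\frac G{p_t}\,d\nu\le e^{k/4}(4/t)^{k/2}\le(9/t)^{k/2}.$$
Integrate (19) against $\nu$ and add the first bound. ∎

**Proof of Theorem 4.1.** Squared distances between patches are at most $k=T$, so Theorem 3.1 applies to every patch problem. Lemma 4.1, (6) and $m\le\Lambda d/k$ give (9).

Let $t_0=16n^{-2/(k+2)}\le1$. We apply (7) with $t=\epsilon+t_0\le T/2$. By data processing and Lemma B.4,
$$\mathbb E\,\mathrm{KL}(p^j_\epsilon\|\hat p^j_{\epsilon+t_0})\le\mathbb E\,\mathrm{KL}(\nu^j\|\hat p^j_{t_0})\le\frac{t_0}2\mathscr J(\nu^j)+\frac{2k}9\Big(\frac34\Big)^{k+2}\le\frac{t_0}2\mathscr J(\nu^j)+1 .$$
Moreover, $2\log(T/t)\le2\log k+4(\log n)/k-2\log16$, and $2\log16>5$. Thus
$$\mathbb E\,\mathscr L^j_{\rm ESM}(\hat s^j;\epsilon)\le\frac{t_0}2\mathscr J(\nu^j)+3\log k+\frac{4\log n}k.$$
Summing over $j$ with Lemma 4.1 and (A3) proves (10). ∎

**Proof of Proposition 4.1.** By (18) and (A2), the excess loss is at least $\sum_j\mathrm{KL}(p^j_\epsilon\|\hat p^j_\epsilon)-d/4$.

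Let $X\sim p^j_\epsilon$, and let $r$ be its distance to the nearest training patch. Then $\hat p^j_\epsilon(X)\le(4\pi\epsilon)^{-k/2}e^{-r^2/(4\epsilon)}$. Each coordinate of $X$ has variance at most $9/4$, so $\mathcal H(p_\epsilon^j)\le\frac k2\log(9\pi e/2)$. Hence
$$\mathrm{KL}(p^j_\epsilon\|\hat p^j_\epsilon)\ge\frac{\mathbb E\,r^2}{4\epsilon}-\frac k2\log\frac1\epsilon-\frac{3k}4 .$$
Conditioning on the index of the nearest patch, and using that Gaussians maximize entropy, gives
$$\mathcal H(p_\epsilon^j)\le\log n+\frac k2\log\frac{2\pi e\,\mathbb E\,r^2}k.$$
With (A1), this yields $\mathbb E\,r^2\ge k^2n^{-2/k}/\mathscr J(\nu^j)$. Here $mk=d$ and we may take $\Lambda=1$, so Cauchy–Schwarz and (A3) give $\sum_jk^2/\mathscr J(\nu^j)\ge d/J$. Summing over $j$ concludes the proof. ∎

### B.4 Omitted proofs of Section 5

We first treat the unrestricted architecture in dimension $k$, under (11) and with $h\le1/2$. Constants $C$ depend only on $k$. Set
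$$\Gamma=1+\mathscr J(\nu),\qquad\bar p=\frac1h\int_0^hp_t\,dt,\qquad\varphi=hV .$$
For $t\in[h^2,h]$ we have $t^{-k/2-1}/n\le h$. Lemma B.4 therefore gives
$$\mathbb E\,\mathrm{KL}(\nu\|\hat p_t)\le C\Gamma h\quad(h^2\le t\le h),\qquad\mathbb E\,\mathrm{KL}(p_h\|\hat p_h)\le Ch. \tag{20}$$
By Pinsker's inequality, for every probability measure $\omega$ on $(0,h]$,
$$\|\bar p-\nu\|_1\le\sqrt{\Gamma h},\qquad\mathbb E\Big\|\int\hat p_t\,d\omega(t)-\nu\Big\|_1\le C\sqrt{\Gamma h}+2\,\omega\big((0,h^2)\big). \tag{21}$$
For the mixture $\hat q$, the last mass is $h^{a+1}$.

**Lemma B.5.** *If $a\in(0,1]$, then $\mathbb E\int\bar p\,\varphi_+\le C\Gamma h^{a/4}\log n$. If $a=0$, then $\mathbb E\int\bar p\,|\varphi-1|\le C\Gamma h^{1/4}\log n$.*

*Proof.* Let $\psi=\varphi_+$ if $a>0$, and $\psi=|\varphi-1|$ if $a=0$. We first integrate $\psi$ against $\hat q$.

If $a>0$, then (15) reads $\hat q\varphi=(a+1)(\hat p_h-\hat f)$, where $\hat f=\int_0^hat^{a-1}h^{-a}\hat p_t\,dt$. This mixture puts mass $h^a$ on $(0,h^2)$. By (21), $\mathbb E\int\hat q\psi\le C(\sqrt{\Gamma h}+h^a)$.

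If $a=0$, then $\hat q\varphi=\hat p_h$. So $\varphi\ge0$ and $\mathbb E\int\hat q\psi=\mathbb E\|\hat p_h-\hat q\|_1\le C\sqrt{\Gamma h}$.

In both cases $0\le\psi\le1+\hat\rho$ by Lemma B.3(3). Since $(\bar p-\hat q)_+\le\bar p$, Cauchy–Schwarz gives
$$\mathbb E\int\bar p\,\psi\le\mathbb E\int\hat q\,\psi+\big(\mathbb E\|\bar p-\hat q\|_1\big)^{1/2}\Big(\mathbb E\int\bar p\,(1+\hat\rho)^2\Big)^{1/2}.$$
By (21), the first factor of the product is at most $C(\Gamma h)^{1/4}$.

For the second factor, let $X=Z+\sqrt{2t}\,\xi$ with $t\le h$ and $Z\sim\nu$ independent of $S$. By (16),
$$\hat\rho(X)\le\log n+\frac{r(Z)^2}{2h}+\|\xi\|^2 .$$
Split $[0,1]^k$ into at most $(4/h)^{k/2}$ cubes $E$ of side at most $\sqrt h$. The cube containing $Z$ contains no training point with probability
$$\sum_E\nu(E)(1-\nu(E))^n\le(4/h)^{k/2}/n\le Ch^2.$$
On that event $r(Z)^2\le k$, and otherwise $r(Z)^2\le kh$. Hence $\mathbb E\,r(Z)^4\le Ch^2$, and the second factor is at most $C\log n$. ∎

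**Proof of Theorem 5.1.** **Step 1: training loss.** Lemma 3.1, Lemma B.2 and Lemma B.3(2) give, for $0<\delta\le h/2$,
$$\widehat{\mathscr L}^j_{\rm ESM}(\hat s^j;\delta)\le2\log(h/\delta)+\log(2k)+2+\log n. \tag{22}$$
Take $n$ so large that $2\log(1/h)\ge\log(2k)+2$ and $\log n\ge9\log(2eJ)$. For $\delta\le1/n$, Lemma 4.1 then bounds $\widehat{\mathscr L}_{\rm DSM}(\hat s;\delta)$ by $4m\log(1/\delta)$. By (8), the Bayes loss is at least $\frac49d\log(1/\delta)$. This proves (12).

**Step 2: test loss.** Fix a patch and drop the index $j$. We have $\mathcal H(p_\delta)\ge\mathcal H(\nu)$. Fatou's lemma and the lower bound on $u$ in Lemma B.1 give $\liminf_{\delta\to0}\int u\,dp_\delta\ge\int u\,d\nu$. Hence $\limsup_{\delta\to0}\mathrm{KL}(p_\delta\|\hat q)\le\mathrm{KL}(\nu\|\hat q)$.

Apply Lemma 3.1 on $[\delta,h]$ and (A2) on $[h,T]$, and let $\delta\to0$:
$$\mathscr L_{\rm ESM}(\hat s;0)\le\mathrm{KL}(\nu\|\hat q)+\int\bar p\,\varphi_++\mathrm{KL}(p_h\|\hat p_h).$$
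The density $\hat q$ is at least $1-h^{a+1}$ times a mixture of the $\hat p_t$ with $t\in[h^2,h]$. By convexity and (20), $\mathbb E\,\mathrm{KL}(\nu\|\hat q)\le C\Gamma h$. With Lemma B.5 and (20), the expected patch loss is at most $C\Gamma h^{a/4}\log n$.

By (A3), the values of $\Gamma$ sum over patches to at most $2\Lambda Jd$. Lemma 4.1 now gives (13) for the test loss.

**Step 3: the sampler.** Condition on $S$. The time reversal of $X$ solves (1) with score $s^\star$ and initial law $p_T$ (Haussmann and Pardoux, 1986). Let $\sigma_N$ be the earliest of the following times:

- the time $T-1/N$;
- the first time at which $\|Y_\tau\|\ge N$;
- the first $\tau\ge T-h$ at which $\mathrm{dist}(Y_\tau,\mathcal Z)\le1/N$.

Both drifts are bounded before $\sigma_N$. By Girsanov's theorem, the KL divergence of the stopped reversal from the stopped sampler is at most $\mathrm{KL}(p_T\|g_T)+\mathscr L_{\rm ESM}(\hat s;0)$.

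The stopped $\sigma$-fields increase with $N$, so this bound passes to the $\sigma$-field they generate. The output is measurable with respect to that $\sigma$-field. The reversal almost surely avoids $\mathcal Z$, a finite union of affine subspaces of codimension $k$, so its output has law $\nu$. By data processing and (A2),
$$\mathrm{KL}(\nu\|Q)\le\mathscr L_{\rm ESM}(\hat s;0)+\frac d{4T}.$$
Since $1/T\le h$, the last term is absorbed in (13). ∎

**Proof of Theorem 5.2.** For $a>0$, apply Theorem 5.1 and Pinsker's inequality. Now let $a\le0$. Then $w'\le0$, so $V\ge0$ by (15).

**Step 1: the initial law.** If the sampler started from $\hat p_T$, its law at time $T-h$ would be $\hat p_h$. We have $\mathrm{KL}(\hat p_T\|g_T)\le d/(4T)\to0$, and $\mathbb E\|\hat p_h-\hat q\|_1\to0$ by (21). Up to a vanishing error in expected total variation, we may therefore start the last $h$ units of time from $\hat q$. We reset the clock to $0$ there.

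**Step 2: a Feynman–Kac formula.** Let $W=x+\sqrt2B$. By Itô's formula, the Girsanov exponent for the drift $2\nabla u$ is
$$\sqrt2\int_0^h\nabla u(W_t)\cdot dB_t-\int_0^h\|\nabla u(W_t)\|^2dt=u(W_h)-u(x)-\int_0^hV(W_t)\,dt .$$
Apply Girsanov's theorem to paths that stay in $\{1/N<r<N\}$, and let $N\to\infty$. Brownian motion almost surely avoids $S$, so monotone convergence gives, for $x\notin S$ and Borel $E$,
$$\mathbb P_x(\text{no copy},\,Y_h\in E)=\mathbb E_x\Big[\frac{\hat q(W_h)}{\hat q(x)}\,e^{-\int_0^hV(W_t)dt}\,\mathbf 1_E(W_h)\Big].$$
Integrate against $\hat q(x)\,dx$, and use that Brownian motion is reversible for Lebesgue measure. The outputs that are not copies have density
$$\hat q(y)\,\Psi(y),\qquad\Psi(y):=\mathbb E_y\Big[\exp\Big(-\frac1h\int_0^h\varphi(W_t)\,dt\Big)\Big]\in[0,1].$$
Since $\mathbb E\|\hat q-\nu\|_1\to0$, it remains to show that $\mathbb E\int|\Psi-(1-\theta_a)|\,d\nu\to0$. Note that if $W_0\sim\nu$, then $W_t\sim p_t$.

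**Step 3: $a=0$.** The function $z\mapsto e^{-z}$ is 1-Lipschitz on $[0,\infty)$. Hence
$$\int|\Psi-e^{-1}|\,d\nu\le\int\bar p\,|\varphi-1|,$$
which tends to zero in expectation by Lemma B.5.

**Step 4: $a<0$.** Keep only the range $t\in[h^2,h]$ in the integral in (15). This gives $\hat q\varphi\ge L\hat f$, where $\hat f$ is a probability mixture of the $\hat p_t$ over $[h^2,h]$ and
$$L=h\big(w(h^2)-w(h)\big)=(a+1)(h^a-1)\to\infty .$$
Put $\chi=(1-\hat f/\hat q)_+\in[0,1]$, so that $\varphi\ge L(1-\chi)$. By (21),
$$\mathbb E\int\bar p\,\chi\le\mathbb E\|\bar p-\hat q\|_1+\mathbb E\|\hat q-\hat f\|_1\to0 .$$
Markov's inequality applied to $h^{-1}\int_0^h\chi(W_t)\,dt$ gives
$$\int\Psi\,d\nu\le e^{-L/2}+2\int\bar p\,\chi,$$
which tends to zero in expectation. ∎
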